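\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\out}{\mathtt{out}}

\title{Robust Generative Classifiers under Noisy Labels:\\ A Corrected Guarantee with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network trained on noisy labels can be improved by fitting a generative classifier to its features with the minimum covariance determinant (MCD) estimator. Theorem~1 of \citet{lee2019} supports this method by asserting that, under moment assumptions, the MCD means converge to the clean class means and separate the classes at least as well as the sample means do. We show that this theorem is false as stated, so it has no proof at full strength. Both assertions fail in a one-dimensional example, and the first fails even when all distributions are Gaussian. We then give a short proof of a corrected theorem for Gaussian clean features, in which both conclusions hold up to an explicit error. The error is zero for sufficiently wide uniform outliers. For Gaussian outliers it is exponentially small in the feature dimension, at every noise level and variance ratio that the original assumptions allow.
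\end{abstract}

\section{Introduction}

Incorrect labels distort the class means and covariances of a training set. The Robust Generative classifier (RoG) of \citet{lee2019} limits this distortion by computing them from the most concentrated subset of each class, as chosen by the MCD estimator \citep{rousseeuw1984}. The main theorem of that paper says that this removes the bias of the means entirely, provided the outliers have larger variance than the clean features and are not too numerous.

Our aim was a simpler proof of that theorem. This aim cannot be met as posed, because the statement is false (Propositions~\ref{prop:reverse} and~\ref{prop:gauss}). The published argument applies the law of large numbers to the selected subset as if it had been fixed in advance. But MCD chooses the subset after seeing the features, and so it keeps whichever outliers happen to lie in the dense region.

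We prove two replacements. The main one, Theorem~\ref{thm:main}, concerns the actual MCD estimator. It assumes that the clean features are Gaussian, which is the model behind RoG, and that the outliers have a density. The idea is to turn the optimality of the MCD subset into an inequality between the averages of two truncated paraboloids, one centred at the clean mean and one at the estimate. Their level sets have equal volumes, and an elementary Gaussian inequality then forces the paraboloids to be close. The second replacement, Proposition~\ref{prop:oracle}, keeps exactly the original assumptions and restricts the estimator instead. It recovers in one paragraph the valid content of the original argument.

\section{Related work}

The asymptotic theory of MCD is due to \citet{butler1993} for unimodal elliptical laws and to \citet{cator2012} in general. The closest result to ours is Theorem~2.1 of the latter paper. It recovers the uncontaminated MCD functional when the contamination vanishes or is translated to infinity, and recovers it exactly for distant contamination of bounded support. \citet{croux1999} and \citet{li2026} study a small contaminating point mass. The consistency proof of \citet{cator2012} establishes existence, compactness and continuity for the population functional, and assumes its uniqueness. Our argument covers fewer clean distributions. In exchange it needs none of these steps, and it gives an explicit bound for a fixed fraction of outliers that overlap the clean data.

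Several ingredients are borrowed. The trimmed least-squares description of MCD in \eqref{eq:lts} is known \citep{grubel1988,rousseeuw1999,agullo2008}. Lemma~\ref{lem:main} combines the bathtub principle of rearrangement theory with the usual proof of Gibbs' inequality. The estimate \eqref{eq:small} is an elementary relative of the inequality of \citet{carbery2001}. \citet{rocke1996} discuss how dimension and outlier scatter affect the difficulty of detection. The comparison of mixture covariances in Proposition~\ref{prop:oracle} is the idea of \citet{lee2019}.

\section{Guarantees for Robust Generative Classifiers}

This section recalls the original claim, disproves it, and states the two replacements.

\subsection{Generative Classifier and MCD Estimator}

Fix the feature dimension $d$ and the number of classes $C$. Clean features of class $c$ have law $F_c$, and outliers have law $G$. The features labelled $c$ are the first $n-n_\out$ terms of an i.i.d.\ sequence from $F_c$ and the first $n_\out$ terms of an independent i.i.d.\ sequence from $G$. Their mean and covariance are $\bar\mu_c$ and $\bar\Sigma_c$. MCD selects any $K$ of them whose covariance has minimum determinant, and returns the mean $\widehat\mu_c$ and covariance $\widehat\Sigma_c$ of this subset. Covariances are normalized by the number of points. The tied covariances $\bar\Sigma$ and $\widehat\Sigma$ are the averages over classes.

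The assumptions of \citet{lee2019} are as follows, with $\delta,\alpha$ standing for their $\delta_\out,\delta_{\mathtt{mcd}}$.
\begin{itemize}
\item[($\mathcal A1$)] $F_c$ has mean $\mu_c$ and covariance $\sigma^2I$, and $G$ has mean $\mu_\out$ and covariance $\sigma_\out^2I$.
\item[($\mathcal A2$)] Each class has $n=N/C$ features, $n_\out/n\to\delta\in[0,1)$, and $K/n\to\alpha\in(0,1)$.
\item[($\mathcal A3$)] $\sigma^2<\sigma_\out^2$.
\item[($\mathcal A4$)] $\delta<1-\alpha$ and $K>d$.
\end{itemize}
We take $\sigma>0$ and distinct class means. Limits are as $N\to\infty$, and $\|\cdot\|$ is the Euclidean or operator norm. For $c\ne c'$, the two estimators are compared through
\[
R_N=\frac{\phi(\widehat\Sigma)\,\|\widehat\mu_c-\widehat\mu_{c'}\|}{\phi(\bar\Sigma)\,\|\bar\mu_c-\bar\mu_{c'}\|},
\qquad
\phi(\Sigma)=\frac{4\|\Sigma\|\|\Sigma^{-1}\|}{(1+\|\Sigma\|\|\Sigma^{-1}\|)^2}\le1 .
\]
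Their Theorem~1 asserts that under $\mathcal A1$--$\mathcal A4$ all four estimators converge almost surely, with
\begin{equation}\label{eq:claim}
\|\widehat\mu_c-\mu_c\|_1\to0,\qquad
\|\bar\mu_c-\mu_c\|_1\to\delta\|\mu_c\|_1,\qquad
R_N\to\lim\frac1{(1-\delta)^2\phi(\bar\Sigma)}\ge1 .
\end{equation}

For the sample estimator, the strong law gives almost surely
\begin{equation}\label{eq:sample}
\begin{aligned}
\bar\mu_c&\to(1-\delta)\mu_c+\delta\mu_\out,\\
\bar\Sigma&\to\bar\Sigma_\infty=\big((1-\delta)\sigma^2+\delta\sigma_\out^2\big)I+\frac{\delta(1-\delta)}C\sum_c(\mu_c-\mu_\out)(\mu_c-\mu_\out)^\top .
\end{aligned}
\end{equation}
This reveals two minor slips in \eqref{eq:claim}. The second limit presupposes $\mu_\out=0$. Also, distances between sample means shrink by the factor $1-\delta$ and not by its square, so the appropriate target for $R_N$ is
\[
R^*=\frac1{(1-\delta)\,\phi(\bar\Sigma_\infty)}\ge1 .
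\]

\subsection{Counterexamples}

Repairing these slips does not save the theorem. MCD can lose both comparisons.

\begin{proposition}\label{prop:reverse}
There is a model satisfying $\mathcal A1$--$\mathcal A4$, with $d=1$ and $\mu_\out=0$, in which almost surely
\[
\liminf|\widehat\mu_c-\mu_c|\ge96,\qquad |\bar\mu_c-\mu_c|\to25,\qquad \limsup R_N\le 8/150 .
\]
\end{proposition}

\begin{proof}
Take two classes, $\delta=1/4$ and $\alpha=1/2$. Let the clean features be $U\pm400\xi$, where the sign is the class, $U$ is uniform on $[-1,1]$, and $\xi$ is an independent Bernoulli$(1/4)$ variable. Let $G=\mathcal N(0,\sigma_\out^2)$ for any $\sigma_\out>\sigma$. Then $\mu_c=\pm100$ and $\bar\mu_c\to\pm75$.

The limiting fraction of each class in $[-1,1]$ is at least $9/16$. So, eventually, some $K$-subset lies in $[-1,1]$, and every $K$-subset has at least a ninth of its points there. Hence
\[
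1\ge\widehat\Sigma_c\ge\tfrac19\,(|\widehat\mu_c|-1)_+^2 ,
\]
which gives $|\widehat\mu_c|\le4$. The claims follow, since $\phi\equiv1$ in dimension one.
\end{proof}

Adding Gaussian assumptions does not restore exact consistency.

\begin{proposition}\label{prop:gauss}
Assume $\mathcal A1$--$\mathcal A4$, with $F_c$ and $G$ Gaussian. If $\delta>0$ and $\mu_c\ne\mu_\out$, then $\liminf\|\widehat\mu_c-\mu_c\|>0$ almost surely.
\end{proposition}

The reason is that an ellipsoid centred at $\mu_c$ contains more outliers on the side facing $\mu_\out$. Appendix~\ref{app:gauss} gives the proof. A correct theorem that covers Gaussian outliers must therefore have an error term.

\subsection{Corrected Theorem}

Let $P_c=(1-\delta)F_c+\delta G$, where $F_c$ is Gaussian and $G$ has a density. Let $B_c$ be the ball centred at $\mu_c$ with $P_c(B_c)=\alpha$. Write its radius as $\sigma\sqrt{t_c}$, and put $b_c=F_c(B_c)>0$. Define
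\[
\eta_c=\sup\,\big(G(E)-G(B)\big)\ge0,
\qquad
\theta=\max_c\,111\sqrt{\frac{\delta\,t_c\,\eta_c}{(1-\delta)\,b_c^5}} .
\]
The supremum runs over balls $B\subseteq B_c$ centred at $\mu_c$ and ellipsoids $E$ with the same volume as $B$. Thus $\eta_c$ is the outlier mass that can be gained by moving and reshaping such a ball.

\begin{theorem}\label{thm:main}
Assume $\mathcal A1$ and $\mathcal A2$. Suppose that each $F_c$ is Gaussian, $G$ has a density, and $\theta<1/4$. Then almost surely, for all $c\ne c'$,
\begin{gather}
\limsup\|\widehat\mu_c-\mu_c\|\le\sigma\theta,\qquad
\|\bar\mu_c-\mu_c\|_1\to\delta\|\mu_c-\mu_\out\|_1,\label{eq:error}\\
\limsup\Big|\frac{R_N}{R^*}-1\Big|\le\theta^2+\frac{2\sigma\theta}{\|\mu_c-\mu_{c'}\|}.\label{eq:ratio}
\end{gather}
If $\theta=0$, then $\widehat\mu_c\to\mu_c$, $R_N\to R^*\ge1$ and $\widehat\Sigma_c\to\kappa_cI$, where $\kappa_c=\frac1d\,\mathbb E_{P_c}[\|x-\mu_c\|^2\mid x\in B_c]$.
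\end{theorem}

Appendix~\ref{app:main} contains the proof. Assumptions $\mathcal A3$ and $\mathcal A4$ enter in Section~\ref{sec:examples}, where they make $\theta$ small. When $\delta=0$ we get $\kappa_c<\sigma^2$, the familiar shrinkage caused by trimming \citep{butler1993}. So the limit $\widehat\Sigma\to\sigma^2I$ in Lemma~1 of \citet{lee2019} fails even without outliers.

\subsection{MCD over Subsets Fixed in Advance}

The original argument in effect considers one subset for each outlier fraction. To make this precise, let $S_j$ consist of the first $j$ outliers and the first $K-j$ clean features of a class, for $0\le j\le\min(K,n_\out)$.

\begin{proposition}\label{prop:oracle}
Assume only $\mathcal A1$--$\mathcal A4$, and minimize the determinant over the subsets $S_j$ alone. Then almost surely $\widehat\mu_c\to\mu_c$, $\widehat\Sigma\to\sigma^2I$ and $R_N\to R^*$.
\end{proposition}

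The proof, in Appendix~\ref{app:oracle}, uses the positive semidefinite order in place of the original determinant polynomial. Forming the subsets $S_j$ requires knowing which labels are wrong, so this proposition is not a guarantee for RoG.

\section{Examples}\label{sec:examples}

We bound $\theta$ for two models of widely scattered outliers. Under $\mathcal A4$ we have $\beta=\alpha/(1-\delta)<1$, and we set $t_*=d+\sqrt{2d/(1-\beta)}$.

\begin{corollary}\label{cor}
Assume $\mathcal A1$--$\mathcal A4$, with each $F_c$ Gaussian.
\begin{itemize}
\item[(a)] If $G$ is uniform on a set containing the balls of radius $\sigma\sqrt{t_*}$ about all the $\mu_c$, such as a large cube, then $\theta=0$.
\item[(b)] If $G$ is Gaussian and $\rho=\sigma^2/\sigma_\out^2$, then, wherever the means lie,
\[
\theta\le111\sqrt{\frac{\delta\,t_*}{(1-\delta)\,\alpha^5}}\;\rho^{d/4}\,e^{(1-\rho)t_*/4}.
\]
\end{itemize}
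\end{corollary}

See Appendix~\ref{app:cor} for the proof. In case (a), the intended conclusions of \citet{lee2019} hold exactly. In case (b), with $\alpha$ and $\delta$ fixed, the bound is at most $(\rho e^{1-\rho})^{d/4}e^{O(\sqrt d)}$. Assumption $\mathcal A3$ gives $\rho e^{1-\rho}<1$, so this decays exponentially in $d$. It also tends to zero as $\sigma_\out/\sigma\to\infty$ in any fixed dimension.

For example, take $d=512$, $\delta=0.4$, $\alpha=0.5$ and $\sigma_\out^2=2\sigma^2$. The asymptotic Euclidean error of the MCD mean is then below $0.005\,\sigma$, while that of the sample mean is $0.4\,\|\mu_c-\mu_\out\|$.

\section{Conclusion}

Moment assumptions do not make MCD consistent under label noise, nor do they make it better than the sample estimator. For Gaussian clean features, the intended conclusions hold up to an error controlled by the outlier mass that an ellipsoid can capture. Like the original theorem, our results concern the exact minimizer as $N\to\infty$. They do not address its approximate computation or the experiments of \citet{lee2019}.

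\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Preliminaries}\label{app:prelim}

Fix a class and drop its index from $P_c,t_c,b_c,\eta_c$. Let $P_n$ be its empirical law. Write $Qg=\int g\,dQ$, $z_+=\max(z,0)$ and $\gamma=\mathcal N(0,I)$.

\paragraph{Uniform strong law.} For an i.i.d.\ sample from any law on $\mathbb R^d$, the empirical probabilities of all open and closed ellipsoids converge uniformly, almost surely, to their true probabilities. This is the Vapnik--Chervonenkis form of the Glivenko--Cantelli theorem \citep[Theorem~II.14]{pollard1984}. Applied separately to the clean and outlier sequences, it gives
\begin{equation}\label{eq:gc}
\sup_E|P_n(E)-P(E)|\to0\quad\text{almost surely.}
\end{equation}

\paragraph{MCD as trimmed least squares.} Let $S$ be the MCD subset, and write $\Sigma_T$ for the covariance of a subset $T$. If $F_c$ and $G$ have densities, then $\Sigma_S$ is almost surely invertible once $K>d$. Set
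\[
m=\widehat\mu_c,\qquad A=(\det\Sigma_S)^{-1/d}\,\Sigma_S,\qquad M=A^{-1},\qquad D(x)=(x-m)^\top M(x-m),
\]
so that $\det M=1$. Let $T$ be any $K$-subset, and let $D'(x)=(x-m')^\top M'(x-m')$ with $M'\succ0$ and $\det M'=1$. Then
\begin{equation}\label{eq:lts}
\frac1K\sum_{x\in T}D'(x)\ge\operatorname{tr}(M'\Sigma_T)\ge d(\det\Sigma_T)^{1/d}\ge d(\det\Sigma_S)^{1/d}=\frac1K\sum_{x\in S}D(x).
\end{equation}
The first step replaces $m'$ by the mean of $T$, the second is the AM--GM inequality for the eigenvalues of $M'\Sigma_T$, and the third is the definition of $S$.

\paragraph{Small values of a quadratic.} If $p$ is a quadratic polynomial with leading part $x^\top Hx$, where $H\ne0$ is symmetric, then
\begin{equation}\label{eq:small}
\gamma\{|p|\le s\}\le2\sqrt{s/\|H\|}.
\end{equation}
Indeed, on each line parallel to an eigenvector with eigenvalue $\pm\|H\|$, we have $p=\pm\|H\|(z-z_0)^2+\text{const}$. The set $\{|p|\le s\}$ meets this line in length at most $2\sqrt{2s/\|H\|}$, and the standard normal density is at most $1/\sqrt{2\pi}$.

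\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The statement about $\bar\mu_c$ follows from \eqref{eq:sample}. We bound the MCD error first and then the ratio.

\subsection{Proof of the bound on estimation error \eqref{eq:error}}

We use the following lemma, which is proved in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:main}
Let $t>0$, $m\in\mathbb R^d$, and $M\succ0$ with $\det M=1$. Put
\[
u(x)=(t-\|x\|^2)_+,\qquad v(x)=\big(t-(x-m)^\top M(x-m)\big)_+,\qquad b=\gamma\{\|x\|^2\le t\}.
\]
If $0<\tau\le1/4$ and $\gamma(u-v)\le b^5\tau^2/111^2$, then $\|m\|\le\tau$ and $\|M-I\|\le\tau$.
\end{lemma}

Translate and rescale so that $F_c=\gamma$. This changes neither the selected points nor $M,t,b,\eta$. Take $u=(t-\|x\|^2)_+$ and $v=(t-D)_+$. Let $T$ be the $K$ points nearest the origin, and let $t_n$ be their largest squared norm. The distribution function of $\|x\|^2$ under $P$ is continuous and strictly increasing on $[0,\infty)$, so $t_n\to t$. By \eqref{eq:lts} with $D'(x)=\|x\|^2$,
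\begin{equation}\label{eq:chain}
P_nv\ \ge\ \frac1n\sum_{x\in S}\big(t-D(x)\big)\ \ge\ \frac1n\sum_{x\in T}\big(t-\|x\|^2\big)\ \ge\ P_nu-|t_n-t|.
\end{equation}
Now write
\[
v=\int_0^t\mathbf 1\{D\le r\}\,dr,\qquad u=\int_0^t\mathbf 1\{\|x\|^2\le r\}\,dr .
\]
For each $r$, these two sets are an ellipsoid and a centred ball of equal volume. Hence $G(v-u)\le t\eta$. Moreover, by \eqref{eq:gc}, we may replace $P_n$ by $P$ at both ends of \eqref{eq:chain} with error $o(1)$. Thus $P(u-v)\le o(1)$, and so
\[
(1-\delta)\,\gamma(u-v)\le\delta\,G(v-u)+o(1)\le\delta t\eta+o(1).
\]
For every $\tau\in(\theta,1/4]$, Lemma~\ref{lem:main} now gives
\begin{equation}\label{eq:close}
\|m\|\le\tau\quad\text{and}\quad\|M-I\|\le\tau\qquad\text{for all large }n.
\end{equation}
Undoing the rescaling proves \eqref{eq:error}.

If $\theta=0$, then $m\to0$ and $M\to I$, so $v\to u$ uniformly and every term of \eqref{eq:chain} tends to $Pu$. By the equality in \eqref{eq:lts},
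\[
d(\det\Sigma_S)^{1/d}\to t-Pu/\alpha=\mathbb E_P\big[\|x\|^2\ \big|\ \|x\|^2\le t\big].
\]
Since $A\to I$, this gives $\widehat\Sigma_c\to\kappa_cI$ in the original coordinates.

\subsection{Proof of the bound on the ratio \eqref{eq:ratio}}

By \eqref{eq:close}, the matrix $A$ of each class eventually has its eigenvalues in $[(1+\tau)^{-1},(1-\tau)^{-1}]$. The tied covariance $\widehat\Sigma$ is a positive combination of these matrices. Its condition number is therefore at most $(1+\tau)/(1-\tau)$, which gives $1-\tau^2\le\phi(\widehat\Sigma)\le1$. By \eqref{eq:sample},
\[
\frac{R_N}{R^*}=(1+o(1))\,\phi(\widehat\Sigma)\,\frac{\|\widehat\mu_c-\widehat\mu_{c'}\|}{\|\mu_c-\mu_{c'}\|}.
\]
The last fraction is eventually within $2\sigma\tau/\|\mu_c-\mu_{c'}\|$ of $1$. Letting $\tau\downarrow\theta$ proves \eqref{eq:ratio}. \qed

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:lemma}

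\paragraph{The functions $u$ and $v$ are close.} Let $\varphi$ be the density of $\gamma$, and put $w=(v-u)/2$ and $\lambda=(2\pi)^{-d/2}e^{-t/2}$. Where $u>0$, we have $\varphi e^{-u/2}=\lambda$. Where $u=0$, we have $\varphi e^{-u/2}\le\lambda$ and $v\ge u$. Therefore
\[
\gamma(e^w)-1=\int\varphi e^{-u/2}\,(e^{v/2}-e^{u/2})\,dx\le\lambda\int(e^{v/2}-e^{u/2})\,dx=0 .
\]
The last equality holds because the compactly supported functions $e^{u/2}-1$ and $e^{v/2}-1$ differ by a volume-preserving change of variables. It follows that
\[
\gamma(e^w-1-w)\le\tfrac12\,\gamma(u-v).
\]
Set $s=b^2\tau/16\le b^2/64$. Since $111^2>48\cdot16^2$, the hypothesis gives $\gamma(u-v)\le bs^2/48$. The function $e^z-1-z$ increases away from $0$ and is at least $z^2/3$ on $[-1,1]$. So Markov's inequality yields
\begin{equation}\label{eq:markov}
\gamma\{|u-v|\ge s\}\le\frac{6\,\gamma(u-v)}{s^2}\le\frac b8 .
\end{equation}

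\paragraph{Their coefficients are close.} Applying \eqref{eq:small} to $\|x\|^2-t$ gives $\gamma\{u\ge s\}\ge b-2\sqrt s\ge3b/4$. Let $W$ be the set of $x$ such that $u(x)\ge s$, and $|u-v|<s$ at both $x$ and $-x$. By \eqref{eq:markov} and symmetry, $\gamma(W)\ge b/2$. For $x\in W$, both $u$ and $v$ are positive at $\pm x$. At these two points $u-v$ therefore equals the polynomial
\[
p(x)=x^\top(M-I)x-2x^\top Mm+m^\top Mm .
\]
Thus $|p|<s$ on $W$, and \eqref{eq:small} gives $\|M-I\|\le16s/b^2=\tau$. On $W$ we also have
\[
|x^\top Mm|=\tfrac14\,|p(x)-p(-x)|<s/2 .
\]
If $m\ne0$, then $x^\top Mm$ is normal with standard deviation $\|Mm\|$, so $b/2\le s/(\sqrt{2\pi}\,\|Mm\|)$. Hence $\|Mm\|\le s/b\le\tau/16$, and $\|m\|\le\frac43\|Mm\|\le\tau$. \qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

Since $(1-\delta)b_c\le P_c(B_c)=\alpha$, we have $b_c\le\beta$. Under $\gamma$, the variable $\|x\|^2$ has mean $d$ and variance $2d$. Chebyshev's inequality gives $\gamma\{\|x\|^2\le t_*\}\ge\beta$, and so $t_c\le t_*$.

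In case (a), the density of $G$ equals its maximum throughout $B_c$. Hence $\eta_c=0$.

In case (b), a ball centred at $\mu_\out$ has the largest $G$-mass among sets of its volume. So every set of volume at most that of $B_c$ has $G$-mass at most $\gamma\{\|x\|^2\le\rho t_c\}$. As $\rho<1$, this gives $G(B_c)\le b_c$, and therefore $b_c\ge\alpha$. With the substitution $x=\sqrt\rho\,y$, it also gives
\[
\eta_c\le\gamma\{\|x\|^2\le\rho t_c\}=\rho^{d/2}\int_{\|y\|^2\le t_c}e^{(1-\rho)\|y\|^2/2}\,d\gamma(y)\le\rho^{d/2}e^{(1-\rho)t_*/2}.
\]
Insert these bounds on $t_c$, $b_c$ and $\eta_c$ in the definition of $\theta$. \qed

\section{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

The uniform law \eqref{eq:gc} extends to $\sup_E|P_n(g\mathbf 1_E)-P(g\mathbf 1_E)|\to0$ for each fixed $g$ that is integrable under $F_c$ and $G$. For the indicator of a set, apply the uniform law to the points that fall in that set. For general $g$, approximate in $L^1$ by simple functions and bound the remainder by the strong law.

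Translate so that $\mu_c=0$. Let $\ell(x)=\mu_\out^\top x$, and let $f$ be the density of $P$. Fix an outcome on which the uniform law holds for $g=1$, $\ell$ and $|\ell|$, and suppose that $m\to0$ along a subsequence.

By \eqref{eq:lts} with $D'=D$, the set $S$ consists of $K$ points with the smallest values of $D$. Up to boundary points, it is therefore the part of the sample in an ellipsoid $m+E_n$ with $E_n=-E_n$. Boundary points contribute $o(1)$, because the uniform law covers both open and closed ellipsoids. Along the subsequence,
\[
\int_{m+E_n}f\to\alpha,\qquad \int_{m+E_n}\ell f=\frac Kn\,\ell(m)+o(1)\to0 .
\]
Translation is continuous in $L^1(dx)$, so both limits also hold with $E_n$ in place of $m+E_n$. By symmetry,
\[
\int_{E_n}\ell f=\int_{E_n}k,\qquad\text{where }k(x)=\tfrac12\,\ell(x)\big(f(x)-f(-x)\big).
\]
The clean density is even, while the outlier densities at $x$ and $-x$ have ratio $e^{2\ell(x)/\sigma_\out^2}$. As $\delta>0$ and $\mu_\out\ne0$, it follows that $k>0$ almost everywhere. For every $\varepsilon>0$,
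\[
P(E_n)\le P\{k<\varepsilon f\}+\varepsilon^{-1}\int_{E_n}k .
\]
Letting $n\to\infty$ along the subsequence and then $\varepsilon\to0$ gives $\alpha=0$, a contradiction. \qed

\section{Proof of Proposition~\ref{prop:oracle}}\label{app:oracle}

By $\mathcal A4$, all the subsets $S_j$ exist for large $n$. For centred integrable i.i.d.\ variables $\xi_i$, the strong law gives $\max_{j\le n}|\xi_1+\dots+\xi_j|=o(n)$. So the first two moments of $S_j$ equal those of $(1-q)F_c+qG$ up to $o(1)$, uniformly in $q=j/K$. The covariance of a mixture dominates the corresponding average of the covariances. Hence
\[
\Sigma_{S_j}\succeq\big(\sigma^2+q(\sigma_\out^2-\sigma^2)-o(1)\big)I,\qquad\text{whereas}\qquad\Sigma_{S_0}\to\sigma^2I .
\]
By $\mathcal A3$, the minimizer of the determinant has $q\to0$. Thus $\widehat\mu_c\to\mu_c$ and $\widehat\Sigma\to\sigma^2I$, and \eqref{eq:sample} gives $R_N\to R^*$. \qed

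\end{document}
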